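# RECOVERY OF ANALYTIC PERIODIC EDGES IN A FIXED NUMBER OF STEPS: THE EXACT MINIMAX EXPONENT

Claude

*Autonomous unpublished manuscript*

An analytic periodic edge is to be estimated in the sup-norm from $n$ noisy binary observations. The observations are made in a fixed number $K$ of steps, by groups which pool their data after each step. Within a step, each group makes at most $b_n$ observations and at most $b_n$ bits are exchanged in all, where $b_n=o(n)$ is at least a certain multiple of $\sqrt n$. For every division of the sample among the steps, we find the exact logarithmic asymptotics of the minimax risk. The factor $K/(K+1)$ in the method of Golubev and Levit turns out to be optimal, whereas their noise constant can be raised to the channel capacity. It also follows that a sequential design with $o(n)$ bits of memory cannot improve on the exponent of a one-step design.

Key words: binary image models, analytic functions, multi-step designs, minimax risk, Green energy, limited memory.

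2000 Mathematics Subject Classification: Primary 62G05; secondary 62C20, 62L05.

## 1. Introduction

**The model.** An edge function $f$ defines the binary image $I_f(x,v)=\mathbf 1\{v\le f(x)\}$ on the unit square. At sequentially chosen design points $X_t=(x_t,v_t)$ we observe

$$Y_t=I_f(X_t)\oplus\xi_t,\qquad t=1,\dots,n,$$

where the $\xi_t$ are independent Bernoulli variables with $\mathbf P\{\xi_t=0\}=p\in(\frac12,1]$. The capacity of this channel is

$$C=C(p)=\log2+p\log p+(1-p)\log(1-p).$$

The edge belongs to the class

$$\mathcal F=\Big\{f(x)=\sum_{j=-\infty}^{\infty}f_je^{2\pi ijx}:\ 0\le f\le1,\ \ |f_j|\le Le^{-2\gamma|j|}\Big\}.$$

The parameters $\gamma,L>0$ and $p$ are known, and the loss is the sup-norm $\|\hat f-f\|$. We identify $[0,1)$ with a circle.

Golubev and Levit [8] showed by Fano's inequality that no design has maximal risk below $\exp\{-(1+o(1))\sqrt{2\gamma Cn}\}$. They also built a procedure with $K$ steps. During a step, a number of vertical cross-sections are searched separately. The results are then interpolated, which shortens the searches of the next step. Their proof gives the risk bound

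$$\exp\Big\{-(1+o(1))\sqrt{2\gamma\, r(p)\,n\,K/(K+1)}\Big\},\tag{1}$$

where $r(p)<C(p)$ for $p<1$, and $\log 2$ takes the place of $r(p)$ for $p=1$. The case $K=1$ corresponds to the design of Korostelev [9].

We ask how far (1) can be improved with the same number of steps. Fano's inequality does not answer this, since it takes no account of how the observations are organized.

**Procedures with $K$ steps.** In a *$(K,b)$-procedure*, at most $n$ observations are divided into $K$ consecutive *steps* of sizes $n_1,\dots,n_K$. Each step is divided into *groups* of at most $b$ observations. The point $X_t$ may depend on all observations of the previous steps and on the earlier observations of its own group. The estimator uses all the data. A group need not stay in one cross-section: it may, for instance, follow the edge across the image.

We allow two further resources. The first is a random seed, independent of the noise. The second is an *advice* $Z\in\{0,1\}^b$, which may be any measurable function of $f$, the noise and the seed. The steps, the groups, the design rules and the estimator may all depend on the seed and on $Z$. In particular, the groups may exchange $b$ bits while they work, because their messages can be supplied as advice.

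Put

$$r_n(K,b)=\inf\ \sup_{f\in\mathcal F}\mathbf E_f\|\hat f-f\|,$$

where the infimum is over all $(K,b)$-procedures. For a probability vector $\nu=(\nu_1,\dots,\nu_K)$, define $r_n(\nu,b)$ in the same way under the restrictions $n_k\le\nu_kn$.

For fixed $K$ and $2\sqrt{\gamma n/C}\le b_n=o(n)$, we determine the logarithmic asymptotics of both risks. In particular,

$$r_n(K,b_n)=\exp\Big\{-(1+o(1))\sqrt{2\gamma\, C(p)\,n\,K/(K+1)}\Big\}.\tag{2}$$

The main part of this result is the lower bound, Theorem 3.

Sequential designs for edges of finite smoothness were studied further by Castro and Nowak [5] and by Locatelli, Carpentier and Kpotufe [10]. The cost of having few rounds of communication has been investigated for bandit problems (Tao, Zhang and Zhou [15]), and that of limited memory for convex optimization (Marsden et al. [12]). We know of no earlier lower bound of either kind for analytic edges.

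Below, $c$ denotes positive constants which depend only on $\gamma,L,p,K$ and may change from line to line.

## 2. An Upper Bound

**The noise-free case: $p=1$.** We begin with an informal count which explains the form of the answer. Reducing the uncertainty in one cross-section by a factor $e^{-H}$ takes $H/C$ observations. Accurate values in $m$ well spread cross-sections determine the edge to within about $e^{-\gamma m}$.

Let $\lambda=\sqrt{Cn/\gamma}$, and suppose that a block of $\lambda d_i$ new cross-sections is opened at step $i$. After step $j$ we hope for the accuracy $\exp\{-\gamma\lambda(d_1+\dots+d_j)\}$. So the binary digits of the values of $f$ fall into $K$ layers, the $j$th layer having logarithmic thickness $\gamma\lambda d_j$.

In block $i$, the layers $j<i$ are obtained by interpolation. A layer $j\ge i$ has to be observed, at the cost of $nd_id_j$ observations. This work cannot start before step $i$ and must be finished by step $j$. We are thus led to the conditions

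$$\sum_{l\le i\le j\le k}d_id_j\le\nu_l+\dots+\nu_k,\qquad1\le l\le k\le K,\tag{3}$$

and to the function

$$A(\nu)=\max\{d_1+\dots+d_K:\ d_1,\dots,d_K\ge0\text{ satisfy (3)}\},\qquad\nu\in[0,\infty)^K.$$

The left-hand side of (3) equals $\frac12(\sum_{j=l}^kd_j)^2+\frac12\sum_{j=l}^kd_j^2$, so this is a convex program.

**Proposition 1.** (i) *The function $A$ is continuous and nondecreasing, and $A(s\nu)=\sqrt s\,A(\nu)$. Its value does not change if negative $d_j$ are admitted.*

(ii) *For a probability vector $\nu$ we have $A(\nu)\le\sqrt{2K/(K+1)}$, with equality if and only if*

$$\nu_l+\dots+\nu_k\ge\frac{(k-l+1)(k-l+2)}{K(K+1)},\qquad1\le l\le k\le K.\tag{4}$$

(iii) *If $d_1,\dots,d_K\ge0$ satisfy* (3)*, there are numbers $0\le\tau_{ik}\le d_1+\dots+d_K$, $i\le k$, such that*

$$\sum_{i=1}^kd_i\tau_{ik}\le\nu_k,\qquad\quad\sum_{j=i}^k\tau_{ij}\ge\sum_{j=i}^kd_j\quad\text{whenever }d_i>0.\tag{5}$$

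The proof is in the Appendix.

**Constant boundary with noisy data.** Within a cross-section we use the following known result. It expresses the positivity of the reliability function below capacity; see also [8, Theorem 1]. For $p=1$ ordinary bisection suffices.

**Theorem 1** (Burnashev and Zigangirov [3]). *Let $0<R<C$. There is $e_R>0$ such that, for all large $N$, some randomized sequential procedure with $N$ observations has the following property. For every constant edge $\theta\in[0,1]$ it returns a subinterval of $[0,1]$ of length at most $e^{-RN}$, which contains $\theta$ with probability at least $1-e^{-e_RN}$.*

**The general case.** In [8] the rate $R$ is kept low so that all the searches succeed with sufficiently high probability. This is the source of the constant $r(p)$. We take $R$ close to $C$ and let the interpolation correct a bounded number of failed searches.

**Theorem 2.** *For every probability vector $\nu=(\nu_1,\dots,\nu_K)$, every $\varepsilon>0$ and all large $n$, there is a $(K,b)$-procedure with $b\le2\sqrt{\gamma n/C}$ and $n_k\le\nu_kn$ such that*

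$$\sup_{f\in\mathcal F}\mathbf E_f\|\hat f-f\|\le\exp\big\{-(1-\varepsilon)A(\nu)\sqrt{\gamma Cn}\big\}.$$

*It uses no advice, and each of its groups stays in one cross-section.*

**Note.** After multiplication by $K(K+1)/2$, the set (4) of optimal divisions of the sample is Loday's realization of the associahedron [11]. Its vertices correspond to the planar binary trees with $K+1$ leaves. The proportions $K:(K-1):\dots:1$ used in [8] form one vertex, and the reversed proportions form another. Equal steps also satisfy (4).

We prove Theorem 2 in Section 4, after showing that it cannot be improved.

## 3. A Lower Bound

**Theorem 3.** *Let $K$ be fixed, $b_n=o(n)$ and $\varepsilon>0$. Then*

$$\lim_{n\to\infty}\ \inf\ \sup_{f\in\mathcal F}\mathbf P_f\Big\{\|\hat f-f\|\ge\exp\big(-\sqrt{\gamma C}\,A(n_1,\dots,n_K)-\varepsilon\sqrt n\big)\Big\}=1,$$

*where the infimum is over all $(K,b_n)$-procedures and $n_1,\dots,n_K$ are their (possibly random) step sizes.*

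Theorems 2 and 3, together with Proposition 1, give the following.

**Corollary 1.** *If $K$ is fixed and $2\sqrt{\gamma n/C}\le b_n=o(n)$, then* (2) *holds, and for every probability vector $\nu$*

$$\lim_{n\to\infty}n^{-1/2}\log r_n(\nu,b_n)=-\sqrt{\gamma C}\,A(\nu).$$

Theorem 3 also applies to designs which have no steps at all. Say that a sequential design has *memory $\mu$* if $X_t$ is a function of $t$, the seed and a state $\sigma_{t-1}\in\{0,1\}^\mu$. Here $\sigma_0$ is fixed, and $\sigma_t$ is a function of $t$, the seed, $\sigma_{t-1}$ and $Y_t$. The estimator still receives all the data.

**Corollary 2.** *If $2\sqrt{\gamma n/C}\le\mu_n=o(n)$, the minimax risk over designs with memory $\mu_n$ is $\exp\{-(1+o(1))\sqrt{\gamma Cn}\}$.*

*Proof.* As in time–space tradeoffs (Borodin and Cook [2]), cut the observations into consecutive groups of length $b_n=\lceil\sqrt{n\mu_n}\,\rceil=o(n)$. The states at the cuts take at most $b_n$ bits. With these states as advice we obtain a $(1,b_n)$-procedure, and Theorem 3 applies with $A(n)=\sqrt n$. Conversely, the design of Theorem 2 with $K=1$ only has to remember the observations in the current cross-section. $\square$

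The proof of Theorem 3 has two ingredients. First, the information gathered by a design is described by a discrete energy problem, whose data are the distances from the design points to the edge. Second, an exchange inequality for this problem shows how much of the information gathered by separate groups must be redundant.

### 3.1. The energy of a design

Put $\kappa=\pi^2/(4\gamma)$ and

$$G(x)=-\sum_{l=-\infty}^{\infty}\log|\tanh\kappa(x-l)|.$$

This is the Green function of the periodic strip $|\operatorname{Im}z|<\gamma/\pi$, restricted to the real axis. Consider also the real Gaussian process

$$\zeta(x)=\sum_{j=-\infty}^{\infty}\frac{\zeta_j\,e^{2\pi ijx}}{\sqrt{\cosh4\gamma j}}.$$

Here $\zeta_0$ is real, $\zeta_1,\zeta_2,\dots$ are complex, all are independent standard Gaussian variables, and $\zeta_{-j}=\zeta_j^*$. The Cameron–Martin norm of this process is given by $\|g\|_{\mathcal H}^2=\sum|g_j|^2\cosh4\gamma j$. For points of the circle, $|x|$ denotes the distance to $0$.

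**Proposition 2.** (i) *We have $G\ge1/c$, $\big|G(x)+\log|x|\big|\le c$ and $|G'(x)|\le c/|x|$. All Fourier coefficients of $G$ are positive, and $\int_0^1G=\gamma$.*

(ii) *For distinct $x_1,\dots,x_m$, the covariance matrix $\Sigma$ of $\zeta(x_1),\dots,\zeta(x_m)$ satisfies*

$$c^{-m}\le\det\Sigma\cdot\exp\Big\{2\sum_{s<t}G(x_s-x_t)\Big\}\le c^m.$$

The proof is in the Appendix.

Let $(x_t,v_t)$, $t\in U$, be a finite family of points, and let $f$ be a function whose graph avoids them. Define the *depths* $h_t=-\log|f(x_t)-v_t|$. For $S\subset U$ put

$$\mathcal E(S)=\sum_{\{s,t\}\subset S}G(x_s-x_t),\qquad\Phi(S)=\sum_{t\in S}h_t-\mathcal E(S),\qquad\Psi(U)=\max_{S\subset U}\Phi(S).$$

The first sum is over unordered pairs of different indices, and it is infinite if an abscissa is repeated. We call a maximizing set $S$ *optimal for $U$*. Optimal sets are analogues of weighted Fekete points (Saff and Totik [14]), with the number of points left free.

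The function $\Psi$ is nonnegative and increases with $U$, and $h_t\le\Psi(U)$ for $t\in U$. Removing an index from an optimal set cannot increase $\Phi$. Hence $h_t\ge\sum_{s\in S\setminus\{t\}}G(x_s-x_t)$ for $t\in S$, and summation over $t$ gives

$$h_t\ge0\quad(t\in S),\qquad\mathcal E(S)\le\Psi(U)\qquad\text{for optimal }S.\tag{6}$$

For arbitrary $S\subset U$,

$$\mathcal E(S)\ge|S|(|S|-1)/c,\qquad\Phi(S)\le2\Psi(U)-\tfrac12\mathcal E(S).\tag{7}$$

The second inequality holds because a uniformly random subset of $S$ has expected value of $\Phi$ equal to $\frac12\sum_{t\in S}h_t-\frac14\mathcal E(S)$.

### 3.2. Energy and information

Let $f_*=\min(L,1)/2$. Our prior $\Pi$ is the law of $f=f_*+\zeta/n$. We also need the law $\Pi'$ of $f_*+\zeta$.

Let $\Omega_n$ be the set of those $f=f_*+\zeta/n$ for which $|\zeta_j|\le\log(n+|j|)$ for all $j$. Then $\Pi(\Omega_n)\to1$. Denote by $\tilde f$ the Fourier sum of $f$ over $|j|\le n^{3/2}$. For large $n$ and all $f\in\Omega_n$,

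$$\tilde f\in\mathcal F,\qquad\|\tilde f-f_*\|_{\mathcal H}\le1,\qquad\|f-\tilde f\|\le e^{-2n}.\tag{8}$$

We work with $f$, for which the observation model still makes sense, and pass to $\tilde f$ in Section 3.4. For any fixed family of points, all depths are finite $\Pi$-almost surely.

**Lemma 1.** *Let $n$ be large, and let $U$ be a fixed family of at most $2n$ points.*

(a) *For $0\le u\le3n$ we have $\Pi\{\Psi(U)\ge u\}\le\exp(-u+c\sqrt n\log n)$.*

(b) *If $f\in\Omega_n$ and $\Psi(U)\le n$, then*

$$\Pi'\{g:\ I_g=I_f\text{ at all points of }U\}\ge\exp(-\Psi(U)-c\sqrt n\log n).$$

*Proof.* (a) Let $u>0$. Fix a set $S$ of size $m\ge1$ and finite energy, and put $M=\max(u,\mathcal E(S))$. Suppose that $S$ is optimal and $\Psi(U)\ge u$. By (6), the vector $w=(f(x_t)-v_t)_{t\in S}$ then lies in the set

$$\Big\{w\in[-1,1]^m:\ \prod|w_t|\le e^{-\mathcal E(S)-M}\Big\}.$$

The integral of $\prod|w_t|^{-(1-1/n)}$ over the cube is $(2n)^m$. So this set has volume at most $(2n)^me^{-(1-1/n)(\mathcal E(S)+M)}$. By Proposition 2, the density of $w$ is at most $(cn)^me^{\mathcal E(S)}$. The event in question therefore has probability at most $(cn^2)^me^{-(1-2/n)M}$.

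Now sum over $S$. There are at most $(2n)^m$ sets of size $m$. By (7), for a large enough constant $c_1$ the sets with $m>c_1\sqrt n$ contribute at most $e^{-3n}$. The other sets contribute at most $\exp(-u+c\sqrt n\log n)$.

(b) Let $\mathcal B=\{g:|g(x_t)|\le e^{-h_t}/2,\ t\in U\}$. Since $h_t\le n$, it follows from (8) that every function in $\tilde f+\mathcal B$ gives the same image as $f$ at the points of $U$. The set $\mathcal B$ is symmetric, so the Cameron–Martin formula and (8) give

$$\Pi'(\tilde f+\mathcal B)\ge e^{-1/2}\,\mathbf P\{\zeta\in\mathcal B\}.$$

Let $\Sigma_S$ be the covariance matrix of $(\zeta(x_t))_{t\in S}$. Evaluating a Gaussian integral and expanding the resulting determinant in principal minors, we get

$$\mathbf P\{\zeta\in\mathcal B\}+e^{-n^2/8}\ge\mathbf E\exp\Big\{-\frac{n^2}2\sum_{t\in U}e^{2h_t}\zeta(x_t)^2\Big\}=\Big(\sum_{S\subset U}\det\Sigma_S\prod_{t\in S}n^2e^{2h_t}\Big)^{-1/2}.$$

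By Proposition 2, the term indexed by $S$ is at most $(cn^2)^{|S|}e^{2\Phi(S)}$. By (7), the terms with $|S|>c_1\sqrt n$ have sum at most $1$ if $c_1$ is large enough. The remaining terms have sum at most $\exp(2\Psi(U)+c\sqrt n\log n)$. As $\Psi(U)\le n$, the term $e^{-n^2/8}$ is negligible. $\square$

We deduce that, whatever happened earlier, new observations increase $\Psi$ at a rate of at most $C$.

**Lemma 2.** *Let $f$ have the law $\Pi$. Consider a sequential design without seed or advice, whose observations are indexed first by $U$ and then by $T$, with $|U|+|T|\le n$. Let $V$ be a family of at most $n$ further points, determined by these observations. For each $0<\eta\le1$ there is $\eta'>0$ such that, for large $n$ and uniformly in the design and in $V$,*

$$\mathbf P\big\{f\in\Omega_n,\ \ \Psi(U)\le n,\ \ \Psi(U\cup T\cup V)>\Psi(U)+C|T|+\eta n\big\}\le e^{-\eta'n}.$$

*Proof.* Write $y=(y_U,y_T)$ for the data and $P_f(y)$ for their likelihood. At the observed data, $\log P_f(y_T\mid y_U)$ is a sum of $|T|$ independent bounded variables with mean $C-\log2$. By Hoeffding's inequality, outside an event of probability at most $e^{-\eta^2n/c}$,

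$$P_f(y_T\mid y_U)\le2^{-|T|}e^{C|T|+\eta n/4}.\tag{9}$$

Put $P'(y_U)=\int P_g(y_U)\,\Pi'(dg)$. The likelihood $P_g(y_U)$ depends on $g$ only through the image at the design points determined by $y_U$. Hence, if $f\in\Omega_n$ and $\Psi(U)\le u\le n$, Lemma 1(b) gives

$$P_f(y_U)\le P'(y_U)\,e^{u+c\sqrt n\log n}.\tag{10}$$

For an integer $0\le u\le n$, consider the event that (9) holds, $f\in\Omega_n$, $\Psi(U)\le u$, and

$$\Psi(U\cup T\cup V)\ge u+C|T|+3\eta n/4.\tag{11}$$

When $y$ is fixed, so are all the points, and Lemma 1(a) bounds the $\Pi$-measure of the functions satisfying (11). By (9) and (10), the probability of our event is at most

$$\sum_y2^{-|T|}P'(y_U)\,e^{-\eta n/2+c\sqrt n\log n}=e^{-\eta n/2+c\sqrt n\log n}.$$

On the event in the lemma, (11) holds with $u=\lceil\Psi(U)\rceil$. Summation over $u$ finishes the proof. $\square$

### 3.3. An exchange inequality

The next lemma is deterministic. Suppose that several families of points, each of little value by itself, together change the size of the optimal set by $\Delta$. Then their joint value falls short of the sum of their separate values by about $\gamma\Delta^2/2$ or more.

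**Lemma 3.** *For every $\delta>0$ there is $\beta>0$ such that the following holds for all large $n$. Let $U,T_1,\dots,T_J$, $J\ge0$, be disjoint index sets of points with finite depths, and suppose that*

$$g_j:=\Psi(U\cup T_j)-\Psi(U)\le\beta n,\qquad j=1,\dots,J.$$

*Let $S$ be optimal for $U$, let $S'\subset U\cup T_1\cup\dots\cup T_J$, and assume that $\mathcal E(S),\mathcal E(S')\le n$. Then*

$$\Phi(S')\le\Psi(U)+\sum_{j=1}^Jg_j-\frac\gamma2\big(|S'|-|S|\big)^2+\delta n.$$

The proof uses a randomly shifted dyadic partition, a device familiar from geometric algorithms (Arora [1]). The pairing in Step 2 is modelled on the exchange property of laminar convex functions (Murota [13]).

*Proof.* By (7), $|S|,|S'|\le c\sqrt n$. Let $D$ be the symmetric difference of $S$ and $S'$. Put $e_t=1$ for $t\in S'\setminus S$ and $e_t=-1$ for $t\in S\setminus S'$.

*Step 1. Splitting the kernel.* Fix an even integer $q\ge2$. Consider the dyadic arcs of the circle, those of generation $l$ having length $2^{-l}$, and rotate them all by one uniformly distributed angle. Define three kernels:

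- $G_1(x,y)$ is the average of $G(x'-y')$, where $x'$ and $y'$ run over the arcs of generation $q$ containing $x$ and $y$ respectively;
- $G_2(x,y)$, for $x\ne y$, is $\log2$ times the number of dyadic arcs of generation greater than $q$ which contain both points;
- $G_3(x,y)=G(x-y)-G_1(x,y)-G_2(x,y)$, for $x\neq y$.

By Proposition 2, $0\le G_1\le cq$. We claim that

$$\mathbf E|G_3(x,y)|\le c\min\big(1,\ 2^{-q}/|x-y|\big).\tag{12}$$

If $|x-y|\ge4\cdot2^{-q}$, then $G_2=0$, and (12) follows from the bound on $G'$. Otherwise put $l_0=-\log_2|x-y|>q-2$, and let $l_1$ be the last generation in which $x$ and $y$ share an arc. Then

$$G_1+G_2=\max(l_1,q)\log2+O(1),\qquad G(x-y)=\max(l_0,q)\log2+O(1).$$

Since $l_1\le l_0$ and $\mathbf P\{l_1<l\}\le2^{l-l_0}$, we have $\mathbf E|l_1-l_0|\le c$. This proves (12).

Next, cut the circle into $2^{q/2}$ equal arcs. For two points in the same arc we have $G\ge q/c$. Since $\mathcal E(S)\le n$, the sum over these arcs of the squared number of points of $S$ in the arc is at most $c(\sqrt n+n/q)$. The same is true of $S'$, and hence of $D$. Points at distance at most $2^{-q/2}$ lie in equal or adjacent arcs, so $D$ contains at most $c(\sqrt n+n/q)$ such pairs. For each of the other pairs, of which there are at most $cn$, the bound (12) is at most $c2^{-q/2}$. We can therefore fix a rotation for which

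$$\rho:=\sum_{\{s,t\}\subset D,\ x_s\ne x_t}|G_3(x_s,x_t)|\le c(\sqrt n+n/q).\tag{13}$$

*Step 2. Splitting the passage from $S$ to $S'$ into moves.* Start from a generation greater than $q$ which separates all distinct abscissae of $D$. Go through the coarser generations in turn, ending with generation $q$. In each arc, join still unpaired indices of opposite signs into pairs for as long as this is possible. A *move* is one of the resulting pairs, or a single index left unpaired at the end. Let $\mathcal M$ be the set of moves.

For a move $a$ and a dyadic arc $B$ of generation greater than $q$, put $e_a(B)=\sum_{t\in a,\,x_t\in B}e_t$. After $B$ has been treated, its unpaired indices have a common sign, while each pair already formed inside $B$ has $e_a(B)=0$. Thus $e_a(B)e_{a'}(B)\ge0$ for any two moves. This is also true of arcs finer than the starting generation, since they meet at most one move. Consequently, for $a\ne a'$,

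$$\sum_{s\in a,\ t\in a'}e_se_tG_2(x_s,x_t)=\log2\sum_Be_a(B)e_{a'}(B)\ge0.\tag{14}$$

For $\mathcal A\subset\mathcal M$, let $S_{\mathcal A}$ be obtained from $S$ by inserting the positive indices and deleting the negative indices of the moves in $\mathcal A$. An index of $S'\setminus S$ can share its abscissa with an index of $S$ only if the latter lies in $S\setminus S'$. In that case the two are paired at the start. So no set $S_{\mathcal A}$ has a repeated abscissa, and different moves have no abscissa in common.

As $\Phi$ is quadratic in the indicator of a set,

$$\Phi(S_{\mathcal A})-\Phi(S)=\ell(\mathcal A)-G_1[\mathcal A]-G_2[\mathcal A]-G_3[\mathcal A].\tag{15}$$

Here $\ell(\mathcal A)=\sum_{a\in\mathcal A}(\Phi(S_{\{a\}})-\Phi(S))$, and $G_i[\mathcal A]$ is the sum of $e_se_tG_i(x_s,x_t)$ over the unordered pairs $\{s,t\}$ taken from two different moves of $\mathcal A$.

Spread each charge $e_t$, $t\in D$, uniformly over its arc of generation $q$, and call the resulting density $\psi$. The Fourier coefficients of $G$ are positive, so

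$$\sum_{s,t\in D}e_se_tG_1(x_s,x_t)=\iint G(x-y)\psi(x)\psi(y)\,dx\,dy\ge\gamma\Big(\int\psi\Big)^2.$$

At most $c\sqrt n$ terms on the left have $s$ and $t$ in the same move. Hence

$$G_1[\mathcal M]\ge\frac\gamma2\big(|S'|-|S|\big)^2-cq\sqrt n.\tag{16}$$

*Step 3. The contribution of one family.* A move inserts at most one index. Let $\mathcal M_j$ consist of the moves which insert an index of $T_j$, let $\mathcal M_0$ consist of all other moves, and put $g_0=0$. Since $S$ is optimal for $U$, the left-hand side of (15) is at most $g_j$ for every $\mathcal A\subset\mathcal M_j$.

Include each move of $\mathcal M_j$ in $\mathcal A$ independently with probability $\theta\in(0,1]$. Taking expectations in (15), we obtain

$$\theta\,\ell(\mathcal M_j)-\theta^2\big(G_1[\mathcal M_j]+G_2[\mathcal M_j]+G_3[\mathcal M_j]\big)\le g_j.$$

By (14), $G_2[\mathcal M_j]\ge0$. Therefore

$$\ell(\mathcal M_j)-G_2[\mathcal M_j]\le g_j/\theta+cq\theta|\mathcal M_j|^2+\big|G_3[\mathcal M_j]\big|.$$

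For $g,a\ge0$ we have $\inf_{0<\theta\le1}(g/\theta+a\theta)\le g+2\sqrt{ga}$. Apply this for each $j$, and sum over $j$. We have $\sum_j|\mathcal M_j|\le c\sqrt n$ and $g_j\le\beta n$, while (14) gives $\sum_jG_2[\mathcal M_j]\le G_2[\mathcal M]$. It follows that

$$\ell(\mathcal M)-G_2[\mathcal M]\le\sum_jg_j+c\sqrt{q\beta}\,n+\rho.$$

Substitute this inequality, (13) and (16) into (15) with $\mathcal A=\mathcal M$:

$$\Phi(S')-\Psi(U)\le\sum_jg_j-\frac\gamma2\big(|S'|-|S|\big)^2+c\big(\sqrt{q\beta}\,n+n/q+q\sqrt n\big).$$

It remains to take first $q$ large, then $\beta$ small, and finally $n$ large. $\square$

### 3.4. Proof of Theorem 3

Draw $f$ from $\Pi$ and, if $f\in\Omega_n$, run the procedure on the edge $\tilde f\in\mathcal F$. We show that the inequality in the theorem holds with probability tending to one, uniformly over procedures. By conditioning on the seed, we may assume that there is no seed.

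*Choice of constants.* By the continuity of $A$, there is $\delta>0$ such that

$$\sqrt{\gamma C}\,\big[A(\nu_1+3\delta/C,\dots,\nu_K+3\delta/C)-A(\nu)\big]\le\varepsilon/4,\qquad\nu\in[0,1]^K.\tag{17}$$

Take $\beta$ from Lemma 3, and put

$$J_0=1+\frac4\beta,\qquad\eta=\min\Big(\frac14,\ \frac\beta2,\ \frac\delta{J_0},\ \frac{\varepsilon^2}{16\gamma}\Big),\qquad M=\Big\lceil\frac{\varepsilon\sqrt n}{2\gamma}\Big\rceil.$$

Let $w_1,\dots,w_M$ be uniform on the circle, independent of each other and of everything else.

*Removing the advice.* For each $z\in\{0,1\}^{b_n}$, run the procedure with the fixed advice $z$ on the edge $f$. Use the same noise as in the actual run. Let $U_k$ index the observations of the first $k$ steps, with $U_0=\emptyset$. Let $V$ be the family of points $(w_i,\hat f(w_i))$.

For large $n$ we have $b_n\le\beta n/4$. We can then merge the groups of each step into at most $J_0$ *teams*, each of size at most $\beta n/2$. If $T$ is a team of step $k$, the observations in $U_{k-1}\cup T$ form a sequential design by themselves. This is the only place where the restriction on the procedure is used.

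Apply Lemma 2, conditionally on the $w_i$, to the triples $(\emptyset,U_K,\emptyset)$, $(U_{k-1},T,\emptyset)$ and $(U_K,\emptyset,V)$. The total number of applications is at most $2^{b_n}(KJ_0+2)=e^{o(n)}$. Thus, with probability tending to one, $f\in\Omega_n$ and the following inequalities hold for all $z$ at once:

$$\Psi(U_K)\le(C+\eta)n\le n,\tag{18}$$

$$\Psi(U_{k-1}\cup T)-\Psi(U_{k-1})\le C|T|+\eta n\le\beta n\quad\text{for each team }T\text{ of step }k,\tag{19}$$

$$\Psi(U_K\cup V)\le\Psi(U_K)+\eta n.\tag{20}$$

By (18), the depths of all design points are at most $n$. By (8), $f$ and $\tilde f$ give the same image at these points. Induction on $t$ then shows that the actual run coincides with the run for $z=Z$. From now on we consider this run.

*The sizes of the optimal sets.* Let $S_k$ be optimal for $U_k$, and put $m_k=|S_k|$. By (6) and (18), $\mathcal E(S_k)\le n$. Lemma 3 with $U=U_{k-1}$ and $S'=S_k$, together with (19), gives

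$$\Psi(U_k)-\Psi(U_{k-1})\le Cn_k-\frac\gamma2(m_k-m_{k-1})^2+2\delta n.\tag{21}$$

For $l\le k$, the same lemma with $U=U_k$, $J=0$ and $S'=S_{l-1}$ gives

$$\Psi(U_k)-\Psi(U_{l-1})\ge\frac\gamma2(m_k-m_{l-1})^2-\delta n.\tag{22}$$

Sum (21) over the steps $l,\dots,k$ and compare with (22):

$$\frac\gamma2(m_k-m_{l-1})^2+\frac\gamma2\sum_{j=l}^k(m_j-m_{j-1})^2\le\sum_{j=l}^k(Cn_j+3\delta n).$$

These are the conditions (3) for $d_j=(m_j-m_{j-1})\sqrt{\gamma/(Cn)}$ and $\nu_j=n_j/n+3\delta/C$. By Proposition 1(i) and (17),

$$\gamma m_K\le\sqrt{\gamma C}\,A(n_1,\dots,n_K)+\varepsilon\sqrt n/4.\tag{23}$$

*The accuracy of the estimator.* Put $H=-\log\|\hat f-f\|$. Every point of $V$ has depth at least $H$. Evaluating $\Phi$ at $S_K\cup V$ and using (20), we find

$$MH\le\eta n+\sum_{i=1}^M\sum_{t\in S_K}G(w_i-x_t)+\sum_{i<j}G(w_i-w_j).$$

The set $S_K$ is independent of the $w_i$, and $G$ is square integrable. Given $S_K$, the two sums have means $\gamma Mm_K$ and $\gamma M(M-1)/2$, and variances at most $cMm_K^2$ and $cM^2$. Under (18) we have $m_K\le c\sqrt n$, so both variances are $o(n^2)$. By Chebyshev's inequality, with probability tending to one,

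$$H\le\gamma m_K+\frac{\gamma M}2+\frac{2\eta n}M\le\gamma m_K+\frac{\varepsilon\sqrt n}2+\gamma.\tag{24}$$

Finally, $\|\hat f-\tilde f\|\ge e^{-H}-e^{-2n}$. The theorem follows from (23) and (24). $\square$

## 4. Recovery of Analytic Functions

### 4.1. Sequential interpolation with missing nodes

The blocks of cross-sections may have arbitrary sizes, so we need nodes all of whose initial segments are suitable for interpolation. Let $u_1,u_2,\dots$ be the van der Corput sequence $0,\frac12,\frac14,\frac34,\frac18,\frac58,\dots$, where $u_j$ is obtained by reflecting the binary digits of $j-1$ about the binary point. Its Lebesgue constants on the circle are known to grow polynomially (Calvi and Phung [4]). We need a version which tolerates a few missing nodes.

**Lemma 4.** *Let $f,g\in\mathcal F$, and suppose that $|f-g|\le\epsilon$ at all but at most $s$ of the points $u_1,\dots,u_M$. Then*

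$$\|f-g\|\le c(s)\,(M+1)^{s+3}\big(\epsilon+e^{-\gamma M}\big),$$

*where $c(s)$ depends only on $s,\gamma,L$.*

*Proof.* We may assume that $M>s$ and that exactly $s$ nodes are discarded. Put $z_j=e^{2\pi iu_j}$. For integers $k,l\ge0$, the block of points $z_j$ with $k2^l<j\le(k+1)2^l$ is the set of roots of a binomial $z^{2^l}-\alpha$, where $|\alpha|=1$.

Let $2^{a-1}\le M<2^a$. Each of the sets $\{1,\dots,M\}$ and $\{M+1,\dots,2^a\}$ is a disjoint union of at most $a$ such blocks. Hence the polynomials

$$P(z)=\prod_{j\le M}(z-z_j),\qquad Q(z)=(z^{2^a}-1)/P(z)$$

are bounded by $2^a\le2M$ on the unit circle. It follows that $|P'(z_j)|=2^a/|Q(z_j)|\ge1$ for $j\le M$.

Suppose that a polynomial of degree at most $M$ vanishes at $z_j$. By Bernstein's inequality, dividing it by $z-z_j$ multiplies its maximum on the circle by at most $M$. The modulus of its derivative at any other root on the circle decreases by a factor of at most $2$. So the fundamental Lagrange polynomials of the $M-s$ retained nodes are bounded by $2^{s+1}M^{s+2}$, and the Lebesgue constant is at most $2^{s+1}M^{s+3}$.

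Let $\varphi$ be the Fourier sum of $f-g$ of order $m=\lfloor(M-s-1)/2\rfloor$. Then $\|f-g-\varphi\|\le c(s)e^{-\gamma M}$. The function $e^{2\pi imx}\varphi(x)$ is a polynomial in $e^{2\pi ix}$ of degree less than $M-s$. Applying Lagrange's formula to it proves the lemma. $\square$

### 4.2. Proof of Theorem 2

We retain from [8] the alternation of searches in cross-sections with interpolation. Fix $R\in[C/2,C)$, and put $\lambda=\sqrt{Rn/\gamma}$. Let $d_1,\dots,d_K$ attain the maximum $A(\nu)$, put $a_k=d_1+\dots+d_k$ with $a_0=0$, and take the numbers $\tau_{ik}$ from Proposition 1(iii). For an integer $s$ to be chosen below, define

$$N_{ik}=\lfloor\gamma\lambda\tau_{ik}/R\rfloor,\qquad\epsilon_k=n^{k(s+2)}e^{-\gamma\lambda a_k}.$$

Divide the beginning of the sequence $u_1,u_2,\dots$ into consecutive blocks of sizes $\lfloor\lambda d_i\rfloor$, $i=1,\dots,K$. Put $\hat f_0=0$. Step $k$ consists of three operations.

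- Assign to each node $x$ of block $k$ the interval $[\hat f_{k-1}(x)-\epsilon_{k-1},\ \hat f_{k-1}(x)+\epsilon_{k-1}]\cap[0,1]$.
- At each node of each block $i\le k$ with $\tau_{ik}>0$, run the search of Theorem 1 with $N_{ik}$ observations, rescaled to the current interval of the node. Replace this interval by the one returned.
- Choose $\hat f_k\in\mathcal F$ whose values lie in the current intervals at all but at most $s$ nodes of the first $k$ blocks. If there is no such function, put $\hat f_k=0$.

The estimator is $\hat f=\hat f_K$, and each search forms one group. By (5), step $k$ uses at most $\gamma\lambda^2\nu_k/R=\nu_kn$ observations. Since $\tau_{ik}\le a_K\le\sqrt2$, the groups have size at most $2\sqrt{\gamma n/C}$.

Say that a search at a node $x$ *fails* if its initial interval contains $f(x)$ and its final interval does not. By Theorem 1, the conditional probability of a failure given the preceding searches is at most $e^{-\alpha\sqrt n}$ for large $n$, where $\alpha>0$ depends neither on $n$ nor on $s$. Fix $s>\sqrt{2\gamma}/\alpha$. There are at most $n$ searches, so for large $n$

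$$\mathbf P_f\{\text{more than }s\text{ searches fail}\}\le\big(ne^{-\alpha\sqrt n}\big)^s\le e^{-\gamma\lambda a_K}.\tag{25}$$

Suppose that at most $s$ searches fail. We prove by induction that $\|\hat f_k-f\|\le\epsilon_k$. This is clear for $k=0$.

If it holds for all indices below $k$, every node of the first $k$ blocks started with an interval containing the true value. After the searches of step $k$, at most $s$ intervals miss the true value. Thus $f$ itself is an admissible choice for $\hat f_k$. By (5), an interval belonging to block $i\le k$ now has length at most

$$2\epsilon_{i-1}\exp\Big\{-R\sum_{j=i}^kN_{ij}\Big\}\le c\,n^{(k-1)(s+2)}e^{-\gamma\lambda a_k}.$$

The same quantity bounds $|\hat f_k-f|$ at all but at most $2s$ nodes. The number of nodes lies between $\lambda a_k-K$ and $c\sqrt n$. Hence Lemma 4 gives, for large $n$,

$$\|\hat f_k-f\|\le c'\,n^{s+3/2}\,n^{(k-1)(s+2)}e^{-\gamma\lambda a_k}\le\epsilon_k,$$

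with $c'$ independent of $n$ and $f$. This completes the induction.

The loss never exceeds $1$. By (25), the risk is therefore at most

$$\big(n^{K(s+2)}+1\big)\exp\big\{-A(\nu)\sqrt{\gamma Rn}\big\}.$$

Taking $R$ close enough to $C$ proves the theorem. $\square$

**Remark 1.** As $K\to\infty$, the constant in (2) tends to $\sqrt{2\gamma C}$, which is the constant of the lower bound in [8]. For our class, that bound also follows from (18), (22) and (24), which use no restriction on the groups. Thus, to first order, $K$-step procedures need exactly $1+1/K$ times as many observations as unrestricted sequential designs. Designs with memory in the range of Corollary 2 need twice as many. For $p<1$, the constant $C(p)$ also exceeds the value $\log2-2\log(\sqrt p+\sqrt{1-p})$, suggested in [8, Remark 2] as a possible replacement for $r(p)$.

**Remark 2.** The condition $\mu_n=o(n)$ in Corollary 2 cannot be replaced by $\mu_n\le\beta n$, however small $\beta>0$ is. Indeed, for $0<\theta<1$, the choice $d_1=\sqrt\theta$, $d_2=(\sqrt{4-3\theta}-\sqrt\theta)/2$ in (3) shows that

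$$A(\theta,1-\theta)\ge\tfrac12\big(\sqrt\theta+\sqrt{4-3\theta}\big)>1.$$

The corresponding two-step design of Theorem 2 can be run with memory $\theta n+O(\sqrt n)$. So a linear amount of memory is enough to improve on the one-step exponent.

## 5. Appendix

### 5.1. Proof of Proposition 1

(i) Monotonicity and homogeneity are immediate. Upper semicontinuity follows by compactness, since $d_k^2\le\nu_k$. If $\nu'\to\nu$, then for every $\theta<1$ we eventually have $\nu'\ge\theta\nu$ coordinatewise. This gives lower semicontinuity.

Let real numbers $d_j$ satisfy (3), and let $a_0=0,a_1,\dots,a_K$ be their partial sums. In these terms (3) reads

$$(a_k-a_{l-1})^2+\sum_{j=l}^k(a_j-a_{j-1})^2\le2(\nu_l+\dots+\nu_k).\tag{26}$$

Put $a_k^*=\max_{0\le j\le k}a_j$. Then $a_K^*\ge a_K$ and $0\le a_j^*-a_{j-1}^*\le|a_j-a_{j-1}|$. It suffices to check (26) for $a^*$.

If $a_k^*=a_{l-1}^*$, the left-hand side vanishes. Otherwise $a_k^*=a_{k'}$ for some $l\le k'\le k$. In that case $0<a_k^*-a_{l-1}^*\le a_{k'}-a_{l-1}$, and $a^*$ is constant from $k'$ to $k$. So (26) for $a$ and the pair $(l,k')$ implies (26) for $a^*$ and the pair $(l,k)$.

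(ii) The case $l=1$, $k=K$ of (26) and the Cauchy–Schwarz inequality give $(1+1/K)a_K^2\le2$. Equality forces $d_j^2=2/(K(K+1))$ for all $j$. For these values, (3) becomes (4).

(iii) Regard each pair $i\le j$ as a demand of size $d_id_j$, which can be served by the steps $k\in[i,j]$. Let step $k$ have supply $\nu_k$. By the supply–demand theorem (Gale [7]), all demands can be met provided that, for each set of steps, the demands which can be served only from this set do not exceed its total supply. This condition follows by applying (3) to each maximal interval of the set.

Let $w_{ijk}$ be the part of the demand $(i,j)$ served by step $k$. Put $\tau_{ik}=d_i^{-1}\sum_{j\ge k}w_{ijk}$ if $d_i>0$, and $\tau_{ik}=0$ otherwise. Then $\tau_{ik}\le\sum_jd_j$. The first inequality in (5) is the supply constraint. The second holds because the demands $(i,j)$ with $j\le k$ are served entirely by the steps $i,\dots,k$. $\square$

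### 5.2. Proof of Proposition 2

(i) The pointwise bounds follow from the definition of $G$, since the terms with $l\neq0$ have a smooth positive sum on $[-\frac12,\frac12]$. On the real line,

$$-\log|\tanh\kappa x|=2\sum_{k=1,3,5,\dots}k^{-1}e^{-2k\kappa|x|}.$$

Each term has a positive Fourier transform, and the integral of the sum is $\pi^2/(4\kappa)=\gamma$. Periodization gives the assertions on the Fourier coefficients.

(ii) We use the classical extremal property of Blaschke products; cf. Fisher and Micchelli [6]. Put $a=\gamma/\pi$. The complex space with the norm $\|\cdot\|_{\mathcal H}$ is the Hardy space of periodic functions in the strip $|\operatorname{Im}z|<a$, because

$$\|g\|_{\mathcal H}^2=\frac12\int_0^1\big(|g(x+ia)|^2+|g(x-ia)|^2\big)\,dx.$$

Its reproducing kernel is the covariance of $\zeta$. Hence the conditional standard deviation of $\zeta(x_{k+1})$, given $\zeta(x_1),\dots,\zeta(x_k)$, equals

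$$s_k=\sup\{|g(x_{k+1})|:\ \|g\|_{\mathcal H}\le1,\ g(x_1)=\dots=g(x_k)=0\}.$$

The function

$$B(z)=\tanh(\kappa z)\prod_{l=1}^\infty\tanh\kappa(l-z)\,\tanh\kappa(l+z)$$

is analytic in the closed strip. Its zeros there are the integers, and they are simple. Moreover, $B(z+1)=-B(z)$, $|B|=1$ on the boundary of the strip, and $|B|=e^{-G}$ on the real axis.

Let $B_k(z)$ be the product $\prod_{t\le k}B(z-x_t)$, multiplied by $e^{i\pi z}$ if $k$ is odd. This function is periodic, and its modulus on the boundary lies between $e^{-\gamma}$ and $e^\gamma$. The functions of the Hardy space which vanish at $x_1,\dots,x_k$ are exactly the products $B_kg$ with $g$ in the same space. Therefore

$$e^{-\gamma}s_0\le s_k\exp\Big\{\sum_{t\le k}G(x_{k+1}-x_t)\Big\}\le e^\gamma s_0,$$

where $s_0^2=\mathbf E\zeta(0)^2$. Since $\det\Sigma=s_0^2s_1^2\cdots s_{m-1}^2$, the assertion follows. $\square$
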